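\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\DD}{\mathfrak{D}_m}
\newtheorem{thm}{\sc Theorem}
\newtheorem{lem}{\sc Lemma}
\newtheorem{cor}{\sc Corollary}
\theoremstyle{remark}\newtheorem{rem}{\sc Remark}

\begin{document}
\title{THE GENERALIZED VARIANCE PORTMANTEAU TEST\\ WITH LAGS UP TO A FRACTION OF THE SERIES LENGTH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The null distribution of the log-determinant portmanteau statistic of \citet{MM} is known for a fixed number of lags $m$. For a $k$-variate VARMA model fitted to $n$ observations, the statistic is shown here to be asymptotically normal whenever $m\to\infty$ and $\limsup km/n<1$. The innovations are independent with four moments, and any root-$n$ consistent estimator may be used. The centering depends only on $n$, $m$ and $k$, and the variance depends in addition only on the kurtosis. Two sharp thresholds follow. Among sequences $m=o(n)$, the chi-square approximations in use are valid exactly when $m=o(n^{2/3})$. Gaussian Monte-Carlo critical values are valid for all $m=o(n)$, but can fail when $m$ is proportional to $n$. A kurtosis correction gives the right size over the whole range.

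\section{Introduction}

Let $Z_1,\ldots,Z_n$ be observations on the $k$-variate VARMA$(p,q)$ process
\begin{equation}\label{model}
\Phi(\mathsf B)Z_t=\Theta(\mathsf B)a_t,
\end{equation}
where $\mathsf B$ is the backshift, $\Phi(0)=\Theta(0)=I$, and $\det\Phi(z)\det\Theta(z)\ne0$ for $|z|\le1$. The $a_t$ are independent and identically distributed with mean zero, positive definite covariance matrix $\Sigma$ and $\E|a_t|^4<\infty$. The coefficients are estimated with error $O_p(n^{-1/2})$. The residuals $\hat a_1,\ldots,\hat a_n$ solve $\hat\Theta(\mathsf B)\hat a_t=\hat\Phi(\mathsf B)Z_t$ with any starting values that are $O_p(1)$. These assumptions hold throughout, with $k,p,q$ fixed.

Put $\hat\Gamma_h=\hat\Gamma_{-h}'=n^{-1}\sum_{t>h}\hat a_t\hat a_{t-h}'$ and, following \citet{Hosking}, $\hat R_h=\hat L'\hat\Gamma_h\hat L$ with $\hat L\hat L'=\hat\Gamma_0^{-1}$. The generalized variance statistic for checking the fit is
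\begin{equation}\label{stat}
\DD=-n\log\det\hat{\mathfrak R}_m,\qquad \hat{\mathfrak R}_m=(\hat R_{j-i})_{i,j=0}^m .
\end{equation}
Earlier work is reviewed in the two subsections below. The distribution of $\DD$ for growing $m$ is derived in Section~\ref{subAsy}. It is applied to the chi-square approximations in Section~\ref{subApprox} and to Monte-Carlo testing in Section~\ref{subMC}.

\subsection{Tests with a fixed number of lags}

The determinant test is due to \citet{PR02,PR06} for $k=1$ and to \citet{MM} for general $k$. For fixed $m$ and an efficient Gaussian-likelihood estimator, \citet[Theorem 1]{MM} obtained the limit law
\begin{equation}\label{MMlaw}
\sum_{i=1}^{k^2m}\lambda_i\chi^2_{1,i}.
\end{equation}
Here the $\lambda_i$ are the eigenvalues of $(I-\bm Q)\bm M$, where $\bm M=\diag(m,\ldots,1)\otimes I_{k^2}$ and $\bm Q$ is a projection of rank $k^2(p+q)$, orthogonal for an inner product in which $\bm M$ is self-adjoint. They also proposed the approximation $a\chi^2_b$, with $a=(2m+1)/3$ and $b=3k^2m(m+1)/(4m+2)-k^2(p+q)$. Convergence is slow, so they recommended a Monte-Carlo test, as \citet{LM} had done for $k=1$. Their proof replaces $\DD$ by
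\begin{equation}\label{quad}
n\sum_{h=1}^m(m+1-h)\tr(\hat R_h'\hat R_h).
\end{equation}
Such weighted sums were studied in their own right by \citet{FG}. For quadratic tests with fixed $m$ and dependent innovations, see \citet{BMS}.

\subsection{Tests and random matrices with many lags}

\citet{Hong} proved asymptotic normality of kernel-weighted quadratic statistics like eqn.~(\ref{quad}) when $m\to\infty$ and $m=o(n)$, and \citet{DR} treated vector series. These results can be transferred to $\DD$ only as long as eqn.~(\ref{quad}) approximates it. It will be seen that this fails at $m\asymp n^{2/3}$.

When $m\asymp n$, the matrix $\hat{\mathfrak R}_m$ is not close to the identity. For scalar series, \citet{BBS} found the limiting spectral distribution of the sample autocovariance matrix. \citet{LoM} obtained first-order limits for block matrices when $k\to\infty$. Central limit theorems for traces of polynomials in scalar random Toeplitz matrices are given by \citet{Ch09}, \citet{LSW} and \citet{KMS}, and a fourth-moment term in the variance is familiar from that work. The logarithm raises a further difficulty, because the smallest eigenvalue of a Toeplitz Gram matrix tends to zero in the proportional regime \citep{OK}. I know of no earlier limit theorem for $\DD$ outside the range of the quadratic approximation, even for univariate Gaussian white noise.

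\section{The Generalized Variance Test with Many Lags}

Let $\xi_1,\ldots,\xi_n$ be independent $N(0,I_k)$, and let $\DD^\circ$ be the statistic in eqn.~(\ref{stat}) with $\xi_t$ in place of $\hat a_t$. Define
\begin{equation}\label{const}
\mu=\E\DD^\circ,\qquad v=\Var\DD^\circ,\qquad
w=\frac1{4k^2}\sum_{t=1}^n\{\Cov(\DD^\circ,|\xi_t|^2)\}^2 .
\end{equation}
These numbers depend only on $(n,m,k)$. Let
\[
\kappa=\E(a_t'\Sigma^{-1}a_t)^2-k(k+2)\ \ge-2k
\]
be the excess kurtosis of \citet{Mardia}.

\subsection{Asymptotic distribution}\label{subAsy}

\begin{thm}\label{main}
Let $m\to\infty$ with $km\le(1-\delta)n$ for some $\delta>0$. Then $\hat{\mathfrak R}_m$ is nonsingular with probability tending to one, and
\begin{equation}\label{clt}
\frac{\DD-\mu}{\sqrt{v+\kappa w}}\longrightarrow N(0,1)
\end{equation}
in distribution. Moreover, for large $n$ and positive constants $c,c_0,C$ depending only on $k$ and $\delta$:
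\begin{itemize}
\item[\rm(a)] $\displaystyle \mu=\frac{k^2m(m+1)}2+\frac{k(k^2-k-1)m^3}{6n}+O\Big(m+\frac{m^4}{n^2}\Big)$;
\item[\rm(b)] $cm^3\le v-2kw\le v\le Cm^3$, and $v\sim\frac23k^2m^3$ if $m=o(n)$;
\item[\rm(c)] $w\le Cm^5/n^2$, and $w\ge cm^5/n^2$ if $m\le c_0n$.
\end{itemize}
\end{thm}

The proof takes up the rest of this subsection. Its basis is a bound on all inverse moments of the Gaussian autocovariance matrix. This yields (a)--(c) and allows the logarithm to be smoothed at little cost. The smoothed statistic is then shown to be asymptotically normal, and the effect of estimation is removed last.

For a finitely supported sequence $x=(x_t)$ in $\mathbb R^k$, let $Y(x)$ be the matrix with $k\times1$ blocks $n^{-1/2}x_{t-i}$, in block row $i=0,\ldots,m$ and column $t$. Samples are extended by zero. Put
\[
\Gamma_h=n^{-1}\sum_tx_tx_{t-h}',\quad T=YY'=(\Gamma_{j-i}),\quad \Delta=T-I,\quad N=k(m+1),\quad \sigma=m^{3/2}/n .
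\]
With $f(y)=y-1-\log y$, we have $\DD=nD(\hat a)$, where
\begin{equation}\label{D}
D(x)=(m+1)\log\det\Gamma_0-\log\det T=\tr f(T)-(m+1)\tr f(\Gamma_0).
\end{equation}
The function $D$ is unchanged when all $x_t$ are multiplied by one nonsingular matrix. Its fluctuations will be of order $\sigma$, so errors of order $m/n=\sigma m^{-1/2}$ are negligible. We use $0\le f(y)\le(y-1)^2/y$, and put $g(y)=f(y)-(y-1)^2/2$.

Euclidean, operator and Schatten norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_r$, and moment norms $\|\cdot\|_{L^r}$. Then
\begin{equation}\label{Ynorm}
\|Y(u)\|_2^2=(m+1)|u|^2/n,\qquad \|Y(u)\|\le n^{-1/2}\sum_t|u_t| .
\end{equation}
The nilpotent $N\times N$ matrix that moves block row $i+1$ to block row $i$ is denoted by $J$. Constants $c,C$ do not depend on $n$ or $m$, and $n$ is always taken large.

\subsubsection{Moments and inverse moments}

\begin{lem}\label{mom}
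Let $x=\xi$, and let $\partial$ denote differentiation in one coordinate of one $\xi_t$. For every fixed integer $r\ge1$,
\[
\E\tr\Delta^{2r}\le Cm(m/n)^r,\qquad \E\tr(\partial T)^{2r}\le Cm(m/n^2)^r,\qquad \E\tr(T^r+T^{-r})\le Cm .
\]
\end{lem}

\begin{proof}
For an isometry $V$, a Hermitian $A$ and a convex $\phi$, Jensen's inequality gives
\begin{equation}\label{jensen}
\tr\phi(V^*AV)\le\tr V^*\phi(A)V .
\end{equation}
A symmetric block Toeplitz matrix $(A_{j-i})$ is a compression of multiplication by its symbol. Hence
\begin{equation}\label{symbol}
\tr(A_{j-i})^{2r}\le\frac{m+1}{2\pi}\int_0^{2\pi}\tr\Big(\sum_{|h|\le m}A_he^{\mathrm ih\theta}\Big)^{2r}d\theta .
\end{equation}
The entries of the symbols of $\Delta$ and $\partial T$ are Gaussian polynomials of degree at most two, with second moments $O(m/n)$ and $O(m/n^2)$. All moment norms of such polynomials are equivalent \citep[Ch.~5]{Janson}. This proves the bounds on positive powers, using only $m=O(n)$. The bound on $T^{-r}$ takes four steps.

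\medskip\noindent{\bf Step 1: Reduction to a local estimate.}
For $j\in\mathbb Z/n\mathbb Z$ put $\omega_j=e^{2\pi\mathrm ij/n}$ and $d_j=d(\omega_j)$, where $d(z)=n^{-1/2}\sum\xi_tz^t$. Then $d_{-j}=\bar d_j$. Apart from this relation the $d_j$ are independent, and they are standard complex Gaussian for $j\ne0,n/2$. Distances $|i-j|$ are cyclic.

Let $\ell=\lfloor\delta n/(2k)\rfloor$ and $M=m+\ell$, so that $kM\le(1-\delta/2)n$. On $\mathbb C^k$-valued polynomials $\varphi$ of degree at most $M$, identified with their coefficients, define
\[
A\varphi=(d_j'\varphi(\omega_j))_j\in\mathbb C^n .
\]
The polynomial $\det A^*A$ is nonzero at $\xi_{t,\alpha}=1\{t=(\alpha-1)(M+1)+1\}$, so $A$ is almost surely injective. Let $H$ be the orthogonal projection on its range, and $Q=I-H$. With $\mathsf e_j\varphi=\varphi(\omega_j)$, put $K_j=\mathsf e_j(A^*A)^{-1}\mathsf e_j^*$. This is the inverse of a matrix Christoffel function:
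\begin{equation}\label{chris}
u^*K_j^{-1}u=\min\{|A\varphi|^2:\varphi(\omega_j)=u\},\qquad d_j'K_j\bar d_j=H_{jj}\le1 .
\end{equation}

Let $\chi_\ell(z)=\ell^{-1}\sum_{s=0}^{\ell-1}z^s$, so that $\sum_i|\chi_\ell(\omega_i)|^2=n/\ell$. If $\deg\varphi\le m$, then $\varphi^*T\varphi$ is the squared norm of the coefficient vector of $d(z)'\varphi(z)$. This polynomial has degree below $2n$, so $|A\varphi|^2\le2n\,\varphi^*T\varphi$. Applying eqn.~(\ref{chris}) to $\varphi(z)\chi_\ell(z/\omega_j)$ and summing over $j$ gives
\[
n^{-1}\sum_j|\varphi(\omega_j)|^2/\|K_j\|\le(2n/\ell)\,\varphi^*T\varphi .
\]
The map $\varphi\mapsto n^{-1/2}(\varphi(\omega_j))_j$ is an isometry. By eqn.~(\ref{jensen}), therefore,
\[
\tr T^{-r}\le C(m/n)\sum_j\|K_j\|^r .
\]

Put $\Pi_j=\det K_j$. Then $\|K_j\|\le\Pi_j\|K_j^{-1}\|^{k-1}$. Eqn.~(\ref{chris}) also gives $\|K_j^{-1}\|\le\sum_i|\chi_\ell(\omega_{i-j})|^2|d_i|^2$, which has bounded moments of every order. So it is enough to bound all moments of $\Pi_j$.

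Call $j$ a \emph{peak} if $\Pi_i\le(1+|i-j|)\Pi_j$ for all $i$. For any $j_0$, a maximizer $j$ of $\Pi_j/(1+|j-j_0|)$ is a peak and satisfies $\Pi_j\ge(1+|j-j_0|)\Pi_{j_0}$. By a union bound it suffices to prove that, for every integer $s\ge1$,
\begin{equation}\label{peak}
\Pr(j\text{ is a peak},\ \Pi_j>\lambda)\le C_s\lambda^{-s/k},\qquad\lambda\ge1 .
\end{equation}
Steps 2 and 3 are deterministic. They show that near a peak there are many rows of $A$ whose deletion changes $A^*A$ by at most a constant factor.

\medskip\noindent{\bf Step 2: The trace of $Q$ near a peak.}
Let $A^-$ be the restriction of $A$ to degree at most $M-1$, and $A_j=\diag(\omega_i-\omega_j)_iA^-$. The change of variables $\varphi=(z-\omega_j)\varphi_1+u$ is unimodular. Taking a Schur complement gives $\Pi_j=\det A_j^*A_j/\det A^*A$. The Cauchy--Binet formula now gives a version of Heine's formula \citep[Ch.~2]{Szego},
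\[
\Pi_j=\sum_{|X|=kM}c_X|P_X(\omega_j)|^2,\qquad P_X(z)=\prod_{i\in X}(z-\omega_i),\qquad c_X=\frac{|\det A^-_X|^2}{\det A^*A},
\]
where $X$ runs over sets of rows. Fix a peak $j$, and let $\mathbb P_j$ give $X$ the probability $c_X|P_X(\omega_j)|^2/\Pi_j$. By Cauchy--Schwarz,
\begin{equation}\label{ratio}
\mathbb E_j|P_X(\omega_i)/P_X(\omega_j)|\le(\Pi_i/\Pi_j)^{1/2}.
\end{equation}
Cauchy--Binet with row $i$ deleted shows that $\mathbb P_j(i\in X)$ is the $i$th diagonal entry of the projection on the range of $A_j$. That range has codimension $k$ in the range of $A$. Hence, for any set $\mathcal B$,
\begin{equation}\label{holes}
\sum_{i\in\mathcal B}Q_{ii}\ge\mathbb E_j|\mathcal B\setminus X|-k .
\end{equation}

For a large fixed integer $b$ and a small $c_1>0$, take
\[
L=b^3,\qquad \mathcal B=\{i:0<|i-j|\le L,\ \Pi_i\ge c_1\Pi_j\}.
\]
Suppose that $|\mathcal B\setminus X|\le b$. With $\ell'=\lfloor\delta n/(8b)\rfloor$, put
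\[
\psi(z)=\chi_{\ell'}(z/\omega_j)^{2b}\prod_{e\in\mathcal B\setminus X}\frac{z-\omega_e}{\omega_j-\omega_e}.
\]
Then $\psi(\omega_j)=1$, and for $y=|i-j|\ge1$,
\[
|\psi(\omega_i)|\le\{5b/(\delta y)\}^{2b}(2y)^b=\{50b^2/(\delta^2y)\}^b=:\Psi(y).
\]
The polynomial $zP_X(z)\psi(z)$ has no constant term, and its degree is at most $(1-\delta/4)n+b+1<n$. Its values at the $\omega_i$ therefore sum to zero. It vanishes at $\omega_i$ for all $i\in\mathcal B$, so
\[
1\le\sum_{i\notin\mathcal B\cup\{j\}}\Psi(|i-j|)\,|P_X(\omega_i)/P_X(\omega_j)| .
\]
Markov's inequality, eqn.~(\ref{ratio}) and the peak property give
\[
\mathbb P_j(|\mathcal B\setminus X|\le b)\le2\sqrt{c_1}\sum_{y\le L}\Psi(y)+2\sum_{y>L}\Psi(y)\sqrt{1+y}.
\]
For every large $b$ the second term is below $1/4$. Choosing $c_1=c_1(b)$ small makes the first term below $1/4$. By eqn.~(\ref{holes}), $\sum_{\mathcal B}Q_{ii}\ge b/2-k$. Now delete $0$ and $n/2$ from $\mathcal B$, which lowers this sum by at most $2$.

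\medskip\noindent{\bf Step 3: Choice of conjugate pairs.}
Rows $i$ and $-i$ depend on the same Gaussian vector and must be deleted together. For $-1<\rho<1$, let $\mathcal M$ be the diagonal unitary matrix with entries $(\omega_i-\rho)/(1-\rho\omega_i)$. Multiplication by $(z-\rho)/(1-\rho z)$, or by its reciprocal, maps a subspace of codimension $k$ of our polynomial space back into that space. So $Q\mathcal MH$ and $H\mathcal MQ$ have rank at most $k$, and
\[
\sum_i|Q_{i,-i}|\,|\mathcal M_{ii}-\mathcal M_{-i,-i}|\le\|\mathcal MQ-Q\mathcal M\|_1\le2k .
\]
Here $|\mathcal M_{ii}-\mathcal M_{-i,-i}|=4\tau_i/(1+\tau_i^2)$ with $\tau_i=\frac{1+\rho}{1-\rho}|\tan(\pi i/n)|$. This exceeds one when $1\le\tau_i\le2$. Ratios of the numbers $|\tan(\pi i/n)|$, $i\in\mathcal B$, are at most $CL^2$. Using $O(\log L)$ values of $\rho$, we obtain $\sum_{\mathcal B}|Q_{i,-i}|\le C\log b$, with $C$ independent of $b$.

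Let $\nu_i(Q)$ be the smaller eigenvalue of the principal submatrix on $\{i,-i\}$. Conjugating the coefficients of $\varphi$ shows that $Q_{ii}=Q_{-i,-i}$, so $\nu_i(Q)=Q_{ii}-|Q_{i,-i}|$. Fix $b$ so large that
\[
\sum_{\mathcal B}\nu_i(Q)\ge b/2-k-2-C\log b\ge4s .
\]
Choose $i\in\mathcal B$ with the largest $\nu_i$. Replace the matrix by its Schur complement with respect to $\{i,-i\}$, padded with zeros, and repeat. Each step subtracts a positive semidefinite matrix of rank two and norm at most one, so it lowers $\sum_{\mathcal B}\nu_i$ by at most $4$. As $|\mathcal B|\le2L$, each of the first $s$ pivots has $\nu_i\ge1/L$.

We obtain $S\subset\mathcal B$ with $|S|=s$ and $S\cap(-S)=\emptyset$, such that the principal submatrix of $Q$ on $S\cup(-S)$ has determinant at least $c_2=L^{-2s}$. Its eigenvalues are at most one, so each is at least $c_2$.

\medskip\noindent{\bf Step 4: Proof of eqn.~(\ref{peak}).}
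Let $A_S^0$ be $A$ without the rows $S\cup(-S)$, and define $K_i^0$ from $A_S^0$ as $K_i$ was defined from $A$. The principal submatrix of $H$ on those rows has norm at most $1-c_2$. Hence $|A_S^0\varphi|^2\ge c_2|A\varphi|^2$ and $K_i\preceq K_i^0\preceq K_i/c_2$. On the event in eqn.~(\ref{peak}), it follows that
\[
\|K_i^0\|\ge(c_1\lambda)^{1/k}\quad\text{and}\quad d_i'K_i^0\bar d_i\le1/c_2\qquad(i\in S).
\]
For a fixed $S$, the $d_i$, $i\in S$, are independent standard complex Gaussian vectors, independent of $A_S^0$. Projecting each on a top eigenvector of $K_i^0$ bounds the probability of the last display by $(C\lambda^{-1/k})^s$. There are at most $(2L)^s$ possible sets $S$.
\end{proof}

\subsubsection{The constants $\mu$, $v$ and $w$}

Here $x=\xi$ unless stated otherwise. Gaussian integration by parts and the Poincar\'e inequality $\Var G\le\E|\nabla G|^2$ will be applied to functions involving $\Lambda=\log\det T$. This is justified by using $T+\varepsilon I$ and letting $\varepsilon\downarrow0$, with domination from Lemma~\ref{mom}. Bounded inverse Wishart moments and eqn.~(\ref{D}) give
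\begin{equation}\label{DF}
\|D-\tr f(T)\|_{L^2}\le Cm/n .
\end{equation}

\noindent{\it The quadratic term.}
Let the $x_t$ be independent with mean zero, covariance $I$ and bounded fourth moments. Since $\|\Gamma_h\|_2^2=n^{-2}\sum_{s,t}(x_t'x_s)(x_{t-h}'x_{s-h})$,
\begin{equation}\label{Q2}
\tfrac12\tr\Delta^2=\mu_2+U+U'+\tfrac12(m+1)\|\Gamma_0-I\|_2^2,\qquad \mu_2=\frac{k^2}{n^2}\sum_{h=1}^m(m+1-h)(n-h),
\end{equation}
where
\[
U=\frac2{n^2}\sum_{h=1}^m(m+1-h)\sum_{l\ge1,\,l\ne h}\ \sum_{t>h+l}(x_t'x_{t-l})(x_{t-h}'x_{t-h-l}),
\]
and $U'$ collects the centered terms with $s=t$ or $|s-t|=h$. The terms $|x_t|^2|x_{t-h}|^2$ form $O(nm^2)$ correlated pairs, and those with $t-s=h$ are orthogonal. Thus $\E U'^2\le Cm^4/n^3=C\sigma^2m/n$. The last term of eqn.~(\ref{Q2}) is $O(m/n)$ in $L^1$, and in $L^2$ when $x=\xi$.

Each product in $U$ has second moment $k^2$. It is orthogonal to all the others, except the one with $h$ and $l$ exchanged. For each $h$ there are $n^2/2+O(mn)$ products, of which $O(mn)$ have $l\le m$. Hence
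\begin{equation}\label{VU}
\E U^2=\tfrac23k^2\sigma^2\{1+O(1/m+m/n)\}.
\end{equation}
Since $g'(y)=-(y-1)^2/y$, the Poincar\'e inequality, eqn.~(\ref{Ynorm}) and Lemma~\ref{mom} give
\[
\Var\tr g(T)\le C(m/n)\,\E\tr(\Delta^4T^{-1})\le C\sigma^2m/n .
\]
With eqns.~(\ref{DF})--(\ref{VU}), this proves all of (b) except the lower bound.

\medskip\noindent{\it The lower bound in {\rm(b)}.}
The number $(v-2kw)/n^2$ is the variance left in $D$ after projection on the $|\xi_t|^2-k$. By eqn.~(\ref{DF}), it suffices to show that the component of $\Lambda$ in the fourth Wiener chaos has norm at least $c\sigma$.

For $1\le h\le m/2$, let $S_h$ be the truncated shift on $\mathbb R^{kn}$, so that $(S_h\xi)_t=\xi_{t-h}$ for $h<t\le n$. Put $q_h=\xi'S_h\xi$. By the product formula for Wiener integrals, the fourth chaos component of $q_h^2$ is
\[
\Omega_h=I_4(S_h\otimes S_h)=\{q_h^2-|S_h\xi|^2-2\xi'S_h^2\xi\}-\sum_{t>h}(|\xi_t|^2-k).
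\]
Integration by parts gives
\begin{equation}\label{ibp}
\E\Lambda\Omega_h=\E\nabla^2\Lambda[S_h\xi,S_h\xi]-\E\nabla\Lambda[\xi1_{t>h}] .
\end{equation}
Writing $Y_u=Y(u)$, we have
\begin{align*}
\nabla\Lambda[u]&=2\tr(Y_uY'T^{-1}),\\
\nabla^2\Lambda[u,u]&=2\tr\{T^{-1}Y_u(I-Y'T^{-1}Y)Y_u'\}-2\tr\{(Y_uY'T^{-1})^2\} .
\end{align*}
Thus $\nabla\Lambda[\xi]=2N$, and $\E|\nabla\Lambda[\xi1_{t\le h}]|\le C\sqrt{hm}$.

For $u=S_h\xi$ we have $Y_u=J^hY+\mathcal E$. The error $\mathcal E$ consists of the last $h$ block rows and of $h$ blocks in each other block row, so $\E\|\mathcal E\|_2^2\le Ch$. The positive moment bounds for samples of lengths $n$ and $n-h$ give $\E\|\mathcal E\|_6^6\le Cm$. Hence $\E\|\mathcal E\|_4^4\le C\sqrt{hm}$. Since $Y(I-Y'T^{-1}Y)=0$ and $\tr J^{2h}=0$,
\[
|\nabla^2\Lambda[u,u]|\le4\|T^{-1}\|_2\|\mathcal E\|_4^2+4(\tr T^{-1})^{1/2}\|\mathcal E\|_2 .
\]
By Lemma~\ref{mom}, the right side of eqn.~(\ref{ibp}) is $-2N+O\{m(h/m)^{1/4}\}$. This is at most $-N$ for $h\le h_0=\lfloor\theta m\rfloor$, if $\theta>0$ is a small constant. The matrices $S_h$ are mutually orthogonal and $\|S_h\|_2^2\le kn$, so $\Var\sum_{h\le h_0}\Omega_h\le24h_0k^2n^2$. The fourth chaos component of $\Lambda$ therefore has norm at least $h_0N/(24h_0k^2n^2)^{1/2}\ge c\sigma$.

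\medskip\noindent{\it Proof of {\rm(a)}.}
We have $f(y)=\sum_{r=2}^5(1-y)^r/r+O\{(y-1)^6(1+1/y)\}$. By Lemma~\ref{mom}, the remainder contributes $O(m^4/n^3)$ to $\E\tr f(T)$.

By Wick's formula, the joint cumulant of $r\ge2$ entries of $\Delta$ with lags $h_1,\ldots,h_r$ is a sum over connected pairings of their Gaussian factors. Each pairing imposes a relation $\pm h_1\pm\cdots\pm h_r=0$ and equates the paired coordinate indices. When these conditions hold, it contributes $n^{-r}\{n+O(m)\}$. In $\tr\Delta^r$ the lags $i_2-i_1,\ldots,i_1-i_r$ sum to zero. Each further independent relation lowers the number of block indices by a factor of order $m$.

For $r=3$, two pairings impose no further relation, and they allow $k^3$ and $k$ choices of coordinates. For $r=4$, the fourth cumulants contribute $O(m^4/n^3)$, and the leading products of covariances match opposite lags. The two matchings of adjacent entries each give $k^3(m+1)^3$ terms. The crossing matching requires $i_1+i_3=i_2+i_4$ and equal coordinates, and gives $\frac23km^3+O(m^2)$ terms. For $r=5$, the fifth cumulants contribute $O(m^5/n^4)$. A product of a second and a third cumulant imposes a further relation, so these products contribute $O(m^4/n^3)$.

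Up to errors $O(m^2/n^2+m^4/n^3)$, therefore,
\[
\E\tr\Delta^3=(k^3+k)\frac{m^3}{n^2},\quad \E\tr\Delta^4=\Big(2k^3+\frac{2k}3\Big)\frac{m^3}{n^2},\quad \E\tr\Delta^5=0,\quad
\mu_2=\frac{k^2m(m+1)}{2n}-\frac{k^2m^3}{6n^2}.
\]
The coefficient of $m^3/n^2$ in $\E D$ is $-k^2/6-(k^3+k)/3+k^3/2+k/6=k(k^2-k-1)/6$. This proves (a).

\medskip\noindent{\it Proof of {\rm(c)}.}
For a function $G$ put $\gamma_t(G)=\Cov(G(\xi),|\xi_t|^2)/(2k)$. Write $\gamma_t=\gamma_t(D)$, so that $w=n^2\sum\gamma_t^2$. Then $2k\gamma_t$ is the sum of $\E\partial^2D$ over the $k$ coordinates of $\xi_t$.

Now $\Gamma_0$ is symmetric in the observations, $-\partial^2\Lambda=\tr\{(T^{-1}\partial T)^2\}-\tr(T^{-1}\partial^2T)$, and $\partial^2T$ does not depend on $t$. By H\"older's inequality and Lemma~\ref{mom},
\[
\E\tr\{(T^{-1}\partial T)^2\}-\E\tr(\partial T)^2=\E\tr\{(T^{-1}-I)\partial T\,(T^{-1}+I)\partial T\}=O\{(m/n)^{5/2}\}.
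\]
Also $\E\|\partial\Gamma_h\|_2^2=kn^{-2}(2-1_{t\le h}-1_{t>n-h})$ for $h\ge1$. So, up to an additive term that does not depend on $t$,
\begin{equation}\label{gam}
\gamma_t=-\frac k{n^2}\sum_{h=1}^m(m+1-h)(1_{t\le h}+1_{t>n-h})+O\{(m/n)^{5/2}\}.
\end{equation}
Scale invariance makes $D(\xi)$ independent of $|\xi|$, so $\sum\gamma_t=0$. Averaging over $t$ shows that the additive term can be absorbed in the error. The main term of eqn.~(\ref{gam}) is $O(m^2/n^2)$, vanishes for $m<t\le n-m$, and has modulus at least $km^2/(8n^2)$ for $t\le m/2$. This proves (c). It also gives
\begin{equation}\label{gmax}
\max_t|\gamma_t|\le Cm^2/n^2\le C\sigma n^{-1/2}.
\end{equation}

\subsubsection{Truncation and smoothing}

Let $\bar a_t=a_t1\{|a_t|\le n^{1/4}\}$. With probability tending to one, $\bar a_t=a_t$ for $1\le t\le n$. Also $|\E\bar a_t|=o(n^{-3/4})$. Put $a_t^*=L_n(\bar a_t-\E\bar a_t)$, where $L_n=\Cov(\bar a_t)^{-1/2}\to\Sigma^{-1/2}$. Then
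\[
|a_t^*|\le Cn^{1/4},\quad \Var|a_t^*|^2\to2k+\kappa,\quad \E|a_t^*|^6=o(n^{1/2}),\quad \E|a_t^*|^8\le Cn .
\]
A \emph{hybrid} is an independent sequence $x_1,\ldots,x_n$ in which each $x_t$ is distributed as $a_t^*$ or as $\xi_t$. We write $x^t$ for $x$ with $x_t$ set to zero, and $\nabla_t$ for the gradient in $x_t$. We pass from $\xi$ to $a^*$ one observation at a time. This is Lindeberg's method, as applied to spectral functions by \citet{Ch06}.

For a homogeneous multilinear form $V$ of bounded degree in a hybrid, Burkholder's inequality and induction on the degree give
\begin{equation}\label{hyper}
\|V\|_{L^4}\le C\|V\|_{L^2}.
\end{equation}
Also $\E\|\Gamma_0-I\|^4\le Cn^{-2}$. Hence eqn.~(\ref{symbol}) gives, for every hybrid,
\begin{equation}\label{D4}
\E\tr\Delta^4\le Cm^3/n^2 .
\end{equation}

\begin{lem}\label{spec}
Let $\eta=m^{-\epsilon}$ with $0<\epsilon<1/3$ fixed. For $x=a^*$ and for $x=\xi$, all eigenvalues of $T$ lie in $[2\eta,1/(2\eta)]$ with probability tending to one.
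\end{lem}

\begin{proof}
Let $A=T+n^{-1/3}I$ and $G=\tr(A^r+A^{-r})$. Moving $x_t$ by $s$ along a unit vector changes $A$ into $A^{1/2}(I+sA_1+s^2A_2)A^{1/2}$. By eqn.~(\ref{Ynorm}), $\|A_1\|\le2n^{-1/3}$ and $\|A_2\|\le n^{-2/3}$. H\"older's inequality for traces then bounds the $j$th derivative of $G$ in this direction by $Cn^{-j/3}G$, for $j\le3$. In particular $|\log G(x)-\log G(x^t)|\le Cn^{-1/3}|x_t|$.

Expand $G$ to second order about $x^t$. Exchanging the two laws of $x_t$ changes $\E G$ by at most $Cn^{-1}\E G(x^t)\le C'n^{-1}\E G(x)$. So $\E G(a^*)\le C\,\E G(\xi)\le Cm$, by Lemma~\ref{mom}. An eigenvalue outside the stated interval forces $G\ge(3\eta)^{-r}$. Take $r>1/\epsilon$ and apply Markov's inequality.
\end{proof}

Let $0\le\vartheta\le1$ be smooth, equal to one on $[\eta,1/\eta]$ and zero outside $[\eta/2,2/\eta]$, with $j$th derivative $O(\eta^{-j})$. Define
\[
F=\tr(f\vartheta)(T),\qquad R=\tr(g\vartheta)(T).
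\]
We have $0\le f(1-\vartheta)\le\eta^r(y-1)^2y^{-1}(y^r+y^{-r})$. Taking $r>1/\epsilon$, Lemma~\ref{mom} and eqn.~(\ref{DF}) give
\begin{equation}\label{FD}
\|F(\xi)-D(\xi)\|_{L^2}\le Cm/n .
\end{equation}

Let $G=\tr\phi(T)$ be $F$ or $R$. Then $G=\frac12\tr\phi(\mathcal Y^2)$, where $\mathcal Y=\left(\begin{smallmatrix}0&Y\\Y'&0\end{smallmatrix}\right)$ is linear in $x$. Write $\phi(y^2)=\int e^{\mathrm isy}\hat\phi(s)\,ds$. For an absolute constant $C_0\ge1$, we have $\int|s|^r|\hat\phi(s)|ds\le C\eta^{-C_0}$ for $r\le6$. By Duhamel's formula and H\"older's inequality, the $r$th derivative of $\tr e^{\mathrm is\mathcal Y}$ in directions $\mathcal Y_1,\ldots,\mathcal Y_r$, $r\ge2$, has modulus at most $|s|^r\|\mathcal Y_1\|_2\|\mathcal Y_2\|_2\prod_{i\ge3}\|\mathcal Y_i\|$. With $B=C\eta^{-C_0}$, eqn.~(\ref{Ynorm}) gives, at every $x$,
\begin{equation}\label{der}
|\nabla^rG[u_1,\ldots,u_r]|\le Bmn^{-r/2},\qquad2\le r\le6,
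\end{equation}
for unit vectors $u_i$ such that each of $u_3,\ldots,u_r$ is supported at a single time. Also $\nabla G[u]=2\tr\{\phi'(T)Y(u)Y'\}$. After enlarging $C$ and $C_0$, this gives
\begin{equation}\label{grad}
|\nabla F|^2\le B^2(m/n)\tr\Delta^2,\qquad|\nabla R|^2\le B^2(m/n)\tr\Delta^4 .
\end{equation}
By eqn.~(\ref{D4}), $\E|\nabla F|^4\le CB^4\sigma^4$ for every hybrid. Now fix $\epsilon=1/(100C_0)$, so that $B=Cm^{1/100}$, and put
\[
\beta_r=Bmn^{-(r+1)/2},\qquad\tilde G(x)=G(x)-\sum_t\gamma_t(G)(|x_t|^2-k).
\]
Note that $\beta_1=o(\sigma)$.

\begin{lem}\label{local}
Let $G$ be $F$ or $R$, and let $x$ be a hybrid. For $r=1,2,3$, every $r$th partial derivative of $\tilde G$ in the coordinates of $x_t$, evaluated at $x^t$, has $L^4$ norm at most $C\beta_r$. Also $\|\nabla_tG(x)\|_{L^4}\le C\beta_1$.
\end{lem}

\begin{proof}
Let $V$ be such a derivative of $G$. By eqn.~(\ref{der}), $|\nabla V|\le\beta_r$. The second and third derivatives of $V$ in any one $x_s$ are bounded by $\beta_rn^{-1/2}$ and $\beta_r/n$. Lindeberg replacement gives $|\E V(x)-\E V(\xi)|\le C\beta_r$.

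Let $\mathrm E_s$ be expectation given $x_1,\ldots,x_s$, and put $\zeta_s=(\mathrm E_s-\mathrm E_{s-1})\{V(x)-V(x^s)\}$. Then $V-\E V=\sum\zeta_s$. The variable $b_s=|\nabla_sV(x^s)|$ is independent of $x_s$, and
\[
|V(x)-V(x^s)|\le b_s|x_s|+\beta_rn^{-1/2}|x_s|^2,\qquad\sum_sb_s^2\le2\beta_r^2(1+|x|^2/n).
\]
Hence $\mathrm E_{s-1}\zeta_s^2\le C(\mathrm E_{s-1}b_s^2+\beta_r^2/n)$ and $\E\zeta_s^4\le C(\E b_s^4+\beta_r^4/n)$. The inequalities
\[
\E\Big(\sum\zeta_s\Big)^4\le C\Big\{\E\Big(\sum\mathrm E_{s-1}\zeta_s^2\Big)^2+\sum\E\zeta_s^4\Big\},\qquad
\E\Big(\sum\mathrm E_{s-1}b_s^2\Big)^2\le C\,\E\Big(\sum b_s^2\Big)^2
\]
\citep[\S\S20--21]{Burk} give $\|V-\E V\|_{L^4}\le C\beta_r$. Moreover $|V(x)-V(x^t)|\le\beta_r|x_t|$. So both $V(x)$ and $V(x^t)$ are within $C\beta_r$ of $\E V(\xi)$ in $L^4$.

Finally, $G$ is invariant under a common orthogonal transformation of all the $x_s$. Thus $\E V(\xi)=0$ for odd $r$, and $\E\nabla_t^2G(\xi)=2\gamma_t(G)I$.
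\end{proof}

\subsubsection{The limit for the innovations}

We show that
\begin{equation}\label{innov}
\{nF(a^*)-\mu\}/\sqrt{v+\kappa w}\longrightarrow N(0,1).
\end{equation}
We use the second-order Poincar\'e inequality of \citet[Theorem 2.2]{Ch09}. If $G$ is a $C^2$ function of a standard Gaussian vector and $\E G^4<\infty$, the total variation distance between the law of $G$ and the normal law with the same mean and variance is at most
\begin{equation}\label{chat}
2\sqrt5\,(\E|\nabla G|^4)^{1/4}(\E\|\nabla^2G\|^4)^{1/4}/\Var G .
\end{equation}
For $G=F(\xi)$ this is $O(B^2m^{-1/2})$, by (b) and eqns.~(\ref{FD})--(\ref{grad}). So eqn.~(\ref{innov}) holds with $\xi$ in place of $a^*$ and $\kappa=0$. By passing to subsequences, it is enough to treat two cases.

\medskip\noindent{\it Case 1: $m\le n^{3/4}$.}
Let $x$ be $a^*$ or $\xi$. Expand to third order in $x_t$ about zero. The remainder is at most $\beta_3|x_t|^4$, by eqn.~(\ref{der}). Lindeberg replacement and Lemma~\ref{local} give $|\E R(x)-\E R(\xi)|\le Cn\beta_3=C\beta_1$. The same expansion and the Efron--Stein inequality give
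\[
\Var\tilde R(x)\le\sum_t\E\{\tilde R(x)-\tilde R(x^t)\}^2\le C\sum_t\E|\nabla_tR(x^t)|^2+C\beta_1^2 .
\]
Similarly, $\nabla_tR(x)-\nabla_tR(x^t)-2\gamma_t(R)x_t$ has $L^2$ norm at most $C\beta_2$. The Bessel and Poincar\'e inequalities give $\sum\gamma_t(R)^2\le\E|\nabla R(\xi)|^2$. Therefore, by eqns.~(\ref{D4}) and (\ref{grad}),
\[
\Var R(x)\le C\{\E|\nabla R(x)|^2+\E|\nabla R(\xi)|^2+\beta_1^2\}\le C(B^2\sigma^2m/n+\beta_1^2)=o(\sigma^2).
\]
Lemma~\ref{spec} and eqn.~(\ref{Q2}) now give $F(x)=\mu_2+\E R(\xi)+U(x)+o_p(\sigma)$ for both choices of $x$.

The form $U$ is multilinear, so the argument of \citet{Rotar} applies. At most $4mn$ of its terms involve a given $x_t$. The coefficient of $x_t$ thus has second moment $O(\sigma^2/n)$, and by eqn.~(\ref{hyper}) its third absolute moment is $O(\sigma^3n^{-3/2})$. For $\psi$ with three bounded derivatives, replacement gives
\[
\E\psi\{U(a^*)/\sigma\}-\E\psi\{U(\xi)/\sigma\}=O(n^{-1/2}).
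\]
Since $w=o(v)$ here, eqn.~(\ref{innov}) follows from its Gaussian version.

\medskip\noindent{\it Case 2: $m>n^{3/4}$.}
Put
\[
W=\sigma^{-1}\Big\{\tilde F(x)-\E F(\xi)+\sum_t\gamma_tz_t\Big\}.
\]
By eqn.~(\ref{FD}) and Bessel's inequality, $\sum\{\gamma_t(F)-\gamma_t\}^2=o(\sigma^2)$. So for $(x_t,z_t)=(a_t^*,|a_t^*|^2-k)$ we have $W=\{F(a^*)-\mu/n\}/\sigma+o_p(1)$.

Replace these pairs, one at a time, by centered Gaussian pairs with the same covariance matrix. At step $t$, write $W=W_0+W_1+W_2+W_3$. The first three terms are the Taylor terms of degrees $0,1,2$ in $(x_t,z_t)$, and $W_3$ is the remainder. Lemma~\ref{local}, eqns.~(\ref{gmax}) and (\ref{der}), and $\E|z_t|^3=o(n^{1/2})$ give, uniformly in $t$,
\begin{align*}
\|W_1\|_{L^2}&\le CBm^{-1/2},&\E|W_1|^3&\le CB^3m^{-3/2}+o(1/n),\\
\|W_2\|_{L^2}&\le CB(mn)^{-1/2},&\E|W_3|&\le CBm^{-1/2}/n .
\end{align*}
Now
\[
\psi(W)=\psi(W_0)+\psi'(W_0)(W_1+W_2)+\tfrac12\psi''(W_0)W_1^2+O(|W_1|^3+|W_1W_2|+W_2^2+|W_3|),
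\]
and the explicit terms have the same expectation under both laws. The total change in $\E\psi(W)$ is therefore
\[
O(B^3nm^{-3/2}+B^2n^{1/2}/m+Bm^{-1/2})+o(1)=o(1).
\]

When all pairs are Gaussian, $\tilde F$ is even and $\sum\gamma_tz_t$ is linear, so they are uncorrelated. Then $\E W=0$ and
\[
n^2\sigma^2\Var W=(v-2kw)+(2k+\kappa)w+o(m^3)=v+\kappa w+o(m^3).
\]
By (b), $\Var W$ stays away from zero and infinity. As a function of independent standard Gaussians, $W$ has a gradient with $L^4$ norm $O(B)$. Its Hessian has norm $O(Bm^{-1/2})$, by eqn.~(\ref{der}) and $|\gamma_t(F)|\le\beta_1$. So the bound in eqn.~(\ref{chat}) tends to zero, and eqn.~(\ref{innov}) follows.

\subsubsection{The effect of estimation}

Extend the series by zero to $t\le0$. The true and fitted recursions then hold up to finitely many $O_p(1)$ initial terms. On a closed disc of radius $1/\rho>1$, the function $\hat\Theta^{-1}\hat\Phi\Phi^{-1}\Theta-I$ is analytic with probability tending to one. It is uniformly $O_p(n^{-1/2})$ there and vanishes at zero. Put $x=a^*$. By Cauchy's estimates, $L_n\hat a=x+u$, where
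\begin{equation}\label{resid}
u=\sum_{h=1}^{n-1}E_h\mathsf B^hx+e+\tilde e,\qquad\|E_h\|\le O_p(n^{-1/2})\rho^h,\quad|e_t|\le O_p(1)\rho^t,\quad|\tilde e|=O_p(n^{-1/4}).
\end{equation}
The bounds are uniform in $h$ and $t$. The term $e$ is supported on $1\le t\le n$ and comes from the initial values. The term $\tilde e$ contains the shift due to $\E\bar a_t$ and cancels the part of the sum at times $t>n$.

We have $|u|=O_p(1)$. Hence $\Gamma_0(x+u)=I+O_p(n^{-1/2})$, and the last term of eqn.~(\ref{D}) is $O_p(m/n)$. Work on the event of Lemma~\ref{spec}. Since $\|Y(\mathsf B^hx)\|=\|Y(x)\|\le\eta^{-1/2}$, eqn.~(\ref{Ynorm}) gives $\|Y(u)\|=O_p(n^{-1/4})=o_p(\eta^{1/2})$. So the eigenvalues of $T(x+u)$ lie in $[\eta,1/\eta]$ with probability tending to one, which proves nonsingularity. By eqn.~(\ref{der}),
\[
\DD/n=F(x+u)+O_p(m/n)=F(x)+\nabla F(x)[u]+O_p(\beta_1).
\]
Lemma~\ref{local} gives $\nabla F[e]=O_p(\beta_1)$, and eqn.~(\ref{grad}) gives $\nabla F[\tilde e]=O_p(B\sigma n^{-1/4})$.

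For the remaining part of $u$, write $Y(\mathsf B^hx)Y(x)'=J^hT+\mathcal Z_h$. The matrix $\mathcal Z_h$ has at most $h$ nonzero block rows, and these contain only autocovariances at nonzero lags. Thus $\E\|\mathcal Z_h\|_2^2\le Chm/n$. Now
\[
\tfrac12\nabla F[E_h\mathsf B^hx]=\tr\{(I\otimes E_h)J^h(T-I)\}+\tr\{(I-T^{-1})(I\otimes E_h)\mathcal Z_h\},
\]
which has modulus at most $C\|E_h\|(m\|\Gamma_h\|+\eta^{-1}m^{1/2}\|\mathcal Z_h\|_2)$. Since $\E\|\Gamma_h\|\le kn^{-1/2}$, the sum over $h$ is $O_p(\beta_1)$ by eqn.~(\ref{resid}).

Hence $\DD/n=F(a^*)+o_p(\sigma)$. With eqn.~(\ref{innov}), this proves Theorem~\ref{main}. \qed

\subsection{Approximation}\label{subApprox}

Let $\mathcal N$ be the standard normal distribution function, and $z_\alpha$ its upper $\alpha$ point, $0<\alpha<1/2$.

\begin{cor}\label{approx}
Let $m\to\infty$ and $m=o(n)$.
\begin{itemize}
\item[\rm(i)] $(\DD-\mu)/(k\sqrt{2m^3/3})\to N(0,1)$. If $m=o(n^{4/5})$, then $\mu$ may be replaced by $k^2m(m+1)/2+k(k^2-k-1)m^3/(6n)$.
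\item[\rm(ii)] Suppose that $m^{3/2}/n\to\tau\in[0,\infty]$. A test of nominal level $\alpha$ based on eqn.~(\ref{MMlaw}) or on $a\chi^2_b$ has limiting size
\begin{equation}\label{size}
1-\mathcal N\{z_\alpha-(k^2-k-1)\tau/\sqrt{24}\}.
\end{equation}
This equals $\alpha$ if and only if $\tau=0$. When $\tau=\infty$, it is zero for $k=1$ and one for every $k\ge2$.
\end{itemize}
\end{cor}

\begin{proof}
Part (i) is immediate from Theorem~\ref{main}. In eqn.~(\ref{MMlaw}), interlacing gives $0\le\lambda_i\le m$, $\sum\lambda_i=k^2m(m+1)/2+O(m)$ and $\sum\lambda_i^2\sim k^2m^3/3$. This law and $a\chi_b^2$ are therefore both asymptotically normal with mean $k^2m(m+1)/2$ and variance $2k^2m^3/3$. Comparison with (a) gives eqn.~(\ref{size}). Finally, $k^2-k-1$ is negative for $k=1$ and positive for $k\ge2$.
\end{proof}

\begin{rem}
For $k=2$, $m=30$ and $\alpha=5\%$, eqn.~(\ref{size}) with $\tau=m^{3/2}/n$ gives $9.5\%$, $7.0\%$ and $5.7\%$ at $n=100$, $200$ and $500$. The simulated sizes in \citet[Table 1]{MM} are $8.7$--$9.5\%$, $5.6$--$5.9\%$ and $4.3$--$4.5\%$. The formula omits terms of lower order in $m$, but it reproduces the direction and rough magnitude of the drift with $n$.
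\end{rem}

\subsection{Monte-Carlo significance test}\label{subMC}

The law of $\DD^\circ$ and the constants in eqn.~(\ref{const}) can be simulated once for each $(n,m,k)$, without fitting any model. Let $q_\alpha^\circ$ be the upper $\alpha$ point of $\DD^\circ$, and put $\hat\kappa=n^{-1}\sum_t(\hat a_t'\hat\Gamma_0^{-1}\hat a_t)^2-k(k+2)$.

\begin{cor}
Under the conditions of Theorem~\ref{main},
\[
\Pr(\DD>q_\alpha^\circ)=1-\mathcal N\{z_\alpha\sqrt{v/(v+\kappa w)}\}+o(1).
\]
This tends to $\alpha$ if $m=o(n)$ or $\kappa=0$. It stays away from $\alpha$ if $\kappa\ne0$ and $m/n$ has a limit in $(0,c_0)$. In all cases,
\[
\Pr(\DD>\mu+z_\alpha\sqrt{v+\hat\kappa w})\to\alpha .
\]
\end{cor}

\begin{proof}
Theorem~\ref{main} for Gaussian white noise gives $q_\alpha^\circ=\mu+\sqrt v\{z_\alpha+o(1)\}$. The assertions about $q_\alpha^\circ$ then follow from eqn.~(\ref{clt}), (b) and (c). By eqn.~(\ref{resid}), $\sum|u_t|^4\le|u|^4=O_p(1)$. The law of large numbers now gives $\hat\kappa\to\kappa$ in probability, and the last assertion follows from (b).
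\end{proof}

\begin{rem}
The failure for $\kappa\ne0$ is not caused by omitting the refitting step. By Theorem~\ref{main}, simulating the true model with Gaussian innovations and refitting it root-$n$ consistently gives the same critical value up to $o(m^{3/2})$. Eqn.~(\ref{gam}) shows the cause. The first and last $m$ observations enter fewer lagged products than the others, so dividing by $\hat\Gamma_0$ does not cancel the fluctuations of their squared lengths.
\end{rem}

\section{Concluding Remarks}

The null distribution of $\DD$ passes through three regimes as the number of lags grows. Below order $n^{2/3}$, the approximations derived for fixed $m$ remain valid. From there up to $o(n)$ the centering must be changed, but it does not depend on the model or on the innovation law. At order $n$ the kurtosis enters the variance, and no other feature of the innovations matters.

For $k=1$, Theorem~\ref{main} covers every fixed fraction, less than one, of the available lags. For $k\ge2$ some linear restriction is necessary, since $\hat{\mathfrak R}_m$ has rank at most $n+m$ and is singular when $k(m+1)>n+m$. The theorem comes within a factor $k/(k-1)$ of that bound. The range $1/k\le m/n<1/(k-1)$ is not treated here, nor are dependent innovations.

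\begin{thebibliography}{99}

\bibitem[Basak et~al.(2014)]{BBS}
A.~Basak, A.~Bose and S.~Sen. Limiting spectral distribution of sample autocovariance matrices. \emph{Bernoulli}, 20:1234--1259, 2014.

\bibitem[Boubacar~Ma\"inassara and Saussereau(2018)]{BMS}
Y.~Boubacar Ma\"inassara and B.~Saussereau. Diagnostic checking in multivariate ARMA models with dependent errors using normalized residual autocorrelations. \emph{Journal of the American Statistical Association}, 113:1813--1827, 2018.

\bibitem[Burkholder(1973)]{Burk}
D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42, 1973.

\bibitem[Chatterjee(2006)]{Ch06}
S.~Chatterjee. A generalization of the Lindeberg principle. \emph{Annals of Probability}, 34:2061--2076, 2006.

\bibitem[Chatterjee(2009)]{Ch09}
S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probability Theory and Related Fields}, 143:1--40, 2009.

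\bibitem[Duchesne and Roy(2004)]{DR}
P.~Duchesne and R.~Roy. On consistent testing for serial correlation of unknown form in vector time series models. \emph{Journal of Multivariate Analysis}, 89:148--180, 2004.

\bibitem[Fisher and Gallagher(2012)]{FG}
T.~J. Fisher and C.~M. Gallagher. New weighted portmanteau statistics for time series goodness of fit testing. \emph{Journal of the American Statistical Association}, 107:777--787, 2012.

\bibitem[Hong(1996)]{Hong}
Y.~Hong. Consistent testing for serial correlation of unknown form. \emph{Econometrica}, 64:837--864, 1996.

\bibitem[Hosking(1980)]{Hosking}
J.~R.~M. Hosking. The multivariate portmanteau statistic. \emph{Journal of the American Statistical Association}, 75:602--608, 1980.

\bibitem[Janson(1997)]{Janson}
S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[Kiran~Kumar et~al.(2023)]{KMS}
A.~S. Kiran Kumar, S.~N. Maurya and K.~Saha. Linear eigenvalue statistics of $XX'$ matrices. arXiv:2305.02808, 2023.

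\bibitem[Lin and McLeod(2006)]{LM}
J.-W. Lin and A.~I. McLeod. Improved Pe\~na--Rodr\'iguez portmanteau test. \emph{Computational Statistics and Data Analysis}, 51:1731--1738, 2006.

\bibitem[Liu et~al.(2010)]{LSW}
D.-Z. Liu, X.~Sun and Z.-D. Wang. Fluctuation of eigenvalues for random Toeplitz and related matrices. arXiv:1010.3394, 2010.

\bibitem[Loubaton and Mestre(2020)]{LoM}
P.~Loubaton and X.~Mestre. On the asymptotic behaviour of the eigenvalue distribution of block correlation matrices of high-dimensional time series. arXiv:2004.07226, 2020.

\bibitem[Mahdi and McLeod(2012)]{MM}
E.~Mahdi and A.~I. McLeod. Improved multivariate portmanteau test. \emph{Journal of Time Series Analysis}, 33:211--222, 2012. Posted on arXiv in November 2016.

\bibitem[Mardia(1970)]{Mardia}
K.~V. Mardia. Measures of multivariate skewness and kurtosis with applications. \emph{Biometrika}, 57:519--530, 1970.

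\bibitem[Onatski and Kargin(2024)]{OK}
A.~Onatski and V.~Kargin. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091, 2024.

\bibitem[Pe\~na and Rodr\'iguez(2002)]{PR02}
D.~Pe\~na and J.~Rodr\'iguez. A powerful portmanteau test of lack of fit for time series. \emph{Journal of the American Statistical Association}, 97:601--610, 2002.

\bibitem[Pe\~na and Rodr\'iguez(2006)]{PR06}
D.~Pe\~na and J.~Rodr\'iguez. The log of the determinant of the autocorrelation matrix for testing goodness of fit in time series. \emph{Journal of Statistical Planning and Inference}, 136:2706--2718, 2006.

\bibitem[Rotar'(1979)]{Rotar}
V.~I. Rotar'. Limit theorems for polylinear forms. \emph{Journal of Multivariate Analysis}, 9:511--530, 1979.

\bibitem[Szeg\H{o}(1975)]{Szego}
G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition, 1975.

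\end{thebibliography}
\end{document}
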